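# A Short Convergence Proof for the Method of Steepest Descent

Claude

*Autonomous unpublished manuscript*

Let $B$ be a real Banach space and $f: B \to \mathbb R$ a Gateaux differentiable functional with gradient $F: B \to B^*$. We write $(y,x)$ for the value of $y \in B^*$ at $x \in B$. The method of steepest descent seeks the minimum of $f$ by the iteration

$$x_{n+1} = x_n - \epsilon_n AF(x_n), \qquad n = 1, 2, \ldots. \tag{1}$$

Here $\epsilon_n>0$, and $A: B^* \to B$ is a given duality mapping:

$$(y, Ay) = \|y\|\,\|Ay\|, \qquad \|Ay\| = \varphi(\|y\|),$$

where $\varphi$ is continuous and strictly increasing on $[0,+\infty)$, and $\varphi(0)=0$.

Extending a result of Vajnberg [5], Diviš [2, Theorems 1 and 2] proved convergence of (1) to the minimizer, under the step rule (7) below, when $F$ is uniformly monotone and Hölder continuous on balls. That proof, the only one we know, takes the existence of the minimizer from [1] and uses a coercivity hypothesis to confine the iterates to a ball. We shall show directly that the iterates form a Cauchy sequence and identify the limit afterwards. No existence theorem or a priori bound is then needed, and one argument gives both theorems of [2]. We also determine exactly which choices of the radii in the step rule lead to the minimizer, a point on which the statement in [2] needs a proviso.

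The proof rests on one inequality, obtained by restricting $f$ to a line.

**PROPOSITION.** *Suppose that*

$$(F(x+h) - F(x), h) \geqslant S(\|h\|) \qquad (x,h \in B,\ h \neq 0), \tag{2}$$

*where $S$ is a positive function on $(0,+\infty)$. Let $r>0$ and $c_r = S(r)/r^2$. Then for all $x,z \in B$, with $d = \|z-x\|$,*

$$f(z) - f(x) \geqslant d\,\bigl[\,c_r(d/2 - r) - \|F(x)\|\,\bigr]. \tag{3}$$

*Consequently $f$ is bounded below,*

$$f(z) \leqslant f(x) \quad\text{implies}\quad \|z-x\| \leqslant 2r + 2\|F(x)\|/c_r, \tag{4}$$

*and a zero of $F$, if there is one, is the unique minimizer of $f$.*

*Proof.* Let $z = x+du$ with $\|u\|=1$. The function $t \mapsto f(x+tu)$ has derivative $\psi(t) = (F(x+tu),u)$. By (2), $\psi$ is increasing and gains at least $c_r r$ on each interval of length $r$. Hence, for $t \geqslant 0$,

$$\psi(t) \geqslant \psi(0) + c_r r\lfloor t/r \rfloor \geqslant -\|F(x)\| + c_r(t-r).$$

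Integration over $[0,d]$ gives (3), and (4) follows. For fixed $x$ and $r$, the right side of (3) is a quadratic in $d$ with positive leading coefficient, so $f$ is bounded below. For the last assertion, let $r \to 0$ in (4). ∎

Since $\psi$ increases, we also have the usual convexity inequality

$$f(z) - f(x) \geqslant d\,\psi(0) = (F(x), z-x). \tag{5}$$

*Remark 1.* It is known that uniform convexity forces quadratic growth at infinity; see Zălinescu [6, Proposition 3.5.1]. Liu, Moursi and Vanderwerff [4, Proposition 4.1] prove the analogue for uniformly monotone operators, also by subdividing a segment, and use it to remove coercivity assumptions. Inequality (3) is an explicit form of this fact. The use of shrinking level sets to produce a minimum is the idea behind the criterion of Furi and Vignoli [3].

We now state the convergence theorem and its converse. If $F(x_1)=0$, the sequence (1) stays at the minimizer, and we leave this case aside.

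**THEOREM 1.** *Assume:*

(i) *$F$ satisfies (2), and for some $0<\delta \leqslant 1$ and some positive nondecreasing function $M$,*

$$\|F(z) - F(x)\| \leqslant M(R)\,\|z-x\|^{\delta} \qquad (\|x\|, \|z\| \leqslant R). \tag{6}$$

(ii) *$x_1$ is any point with $F(x_1) \neq 0$, and*

$$\tfrac14 \leqslant \epsilon_n^{\delta} M_n P_n \leqslant \tfrac12, \tag{7}$$

*where, writing $g_n = \|F(x_n)\|$ and $\rho_n = \|x_n\| + \varphi(g_n)$,*

$$M_n = \max(1, M(R_n)), \qquad P_n = \max(1, \varphi^{\delta}(g_n)/g_n), \qquad R_n \geqslant \rho_n.$$

*Then $f$ has a unique minimizer $x_0$, and the sequence (1) converges in norm. Its limit is $x_0$ provided that*

$$\sum_{n=1}^{\infty} M_n^{-1/\delta} = +\infty. \tag{8}$$

*Condition (8) holds automatically if $R_n = \rho_n$ and, more generally, for any choice that keeps $\{R_n\}$ bounded when $\{\rho_n\}$ is bounded.*

**THEOREM 2.** *Under hypotheses* (i) *and* (ii), *condition (8) is also necessary for $x_n \to x_0$.*

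*Remark 2.* The theorems of [2] assume (2), (6) and (7), together with reflexivity and strict convexity of $B$, continuity and monotonicity of $S$, a bound $(F(x),x) \geqslant \lambda(\|x\|)$ with an integral condition on $\lambda$, and $\limsup_{r \to 0+} \varphi^{\delta}(r)/r < +\infty$. The first theorem takes $x_1=0$; the second allows any $x_1$ under a stronger condition on $\lambda$. We use none of these further assumptions.

As printed, [2] asks only that $R_n \geqslant \rho_n$. Its proof, however, infers that $\{M_n\}$ is bounded from the boundedness of $\{x_n\}$ and $\{F(x_n)\}$, so a choice of radii as in the last sentence of Theorem 1 is understood. Some such proviso is unavoidable. Take $B=\mathbb R$ and

$$f(x) = \tfrac12 (x-1)^2, \quad \delta = 1, \quad \varphi(r) = r, \quad M(r) = 1+r, \quad S(r)=r^2, \quad \lambda(r)=r^2-r.$$

With $x_1=0$, $R_n = 2^n-1$ and $\epsilon_n = 2^{-n-1}$, we have $0 \leqslant x_n < \sum_k \epsilon_k = \frac12$ and $\rho_n=1$. All the printed hypotheses hold, yet $x_0=1$. By Theorem 2, our Theorem 1 covers every case in which the printed statements are true.

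*Proof of Theorem 1.* Put $s_n = \|x_{n+1}-x_n\| = \epsilon_n\varphi(g_n)$, and suppose that $g_n>0$. By (7), $\epsilon_n \leqslant 1$, so $\|x_n\|, \|x_{n+1}\| \leqslant R_n$. Therefore

$$\|F(x_{n+1}) - F(x_n)\| \leqslant M_n s_n^{\delta} \leqslant \epsilon_n^{\delta} M_n P_n\, g_n \leqslant \tfrac12 g_n. \tag{9}$$

In particular $g_{n+1}>0$, so (9) holds for every $n$. The definition of $A$ gives $(F(x_n), x_n - x_{n+1}) = g_n s_n$. Hence, by (5) and (9),

$$f(x_n) - f(x_{n+1}) \geqslant (F(x_{n+1}), x_n - x_{n+1}) \geqslant \tfrac12 g_n s_n. \tag{10}$$

Thus $f(x_n)$ decreases, and $\sum g_n s_n < +\infty$ because $f$ is bounded below.

If $\inf g_n > 0$, it follows that $\sum s_n < +\infty$. If $\inf g_n = 0$, then for each $r>0$ there is an $n$ with $g_n \leqslant c_r r$, and (4) gives $\|x_m - x_n\| \leqslant 4r$ for all $m \geqslant n$. In both cases $\{x_n\}$ is a Cauchy sequence. Let $x_*$ be its limit. By (6), $g_n \to \|F(x_*)\|$.

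Suppose that $F(x_*) \neq 0$. Then $P_n$ and $g_n\varphi(g_n)$ have finite positive limits. Since $\sum \epsilon_n g_n \varphi(g_n) < +\infty$, the series $\sum \epsilon_n$ converges. But $M_n^{-1/\delta} \leqslant (4P_n)^{1/\delta}\epsilon_n$ by (7), so (8) fails. Under (8), therefore, $F(x_*)=0$, and $x_*$ is the unique minimizer by the Proposition.

Finally, $\{\rho_n\}$ converges, so for the choices of $R_n$ named in the theorem $\{M_n\}$ is bounded and (8) holds. The choice $R_n=\rho_n$ is always available, so the minimizer exists and is a zero of $F$. ∎

*Remark 3.* The descent estimate (10) is the one obtained in [2] by the method of [5]. The observation that a descent sequence has finite length when its gradients stay away from zero is standard. The simplification comes from pairing that observation with (4), which compares two iterates without reference to $x_0$. Bounds on $M_n$ and $P_n$ are then needed only after convergence is known, when they follow from continuity.

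The error estimates of [2] are retained. If $\|x_n\| \leqslant C$ for all $n$ and $x_n \to x_0$, then (2), (5) and (6) give

$$S(\|x_n - x_0\|) \leqslant 2Cg_n, \qquad f(x_n) - f(x_0) \leqslant g_n\|x_n-x_0\| \leqslant M(C)\,\|x_n - x_0\|^{1+\delta}.$$

*Proof of Theorem 2.* Suppose that $e_n = \|x_n - x_0\| \to 0$, and let $C = \sup \|x_n\|$. Each $e_n$ is positive, since $g_n>0$ and $F(x_0)=0$. By (9) and (6),

$$M_n s_n^{\delta} \leqslant g_n \leqslant M(C)\,e_n^{\delta}.$$

With $a_n = (M(C)/M_n)^{1/\delta}$, this yields

$$e_{n+1} \geqslant e_n - s_n \geqslant (1-a_n)\,e_n.$$

If (8) failed, $\sum a_n$ would converge. Choosing $N$ so that $a_n<1$ for $n \geqslant N$, we would obtain

$$\lim_{n\to\infty} e_n \geqslant e_N \prod_{n \geqslant N} (1-a_n) > 0,$$

which is impossible. ∎
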